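# Sharp complexity exponents of the multiple-gradient descent algorithm (MGDA) for smooth criteria in fixed dimension

Claude

*Autonomous unpublished manuscript*

*Exposants de complexité optimaux de l'algorithme MGDA pour des critères réguliers en dimension fixée*

**Abstract.** We study MGDA, with Désidéri's step-size rule, for $n$ criteria of class $C^r$ on $\mathbb R^N$, where $N\ge2$ and $r\ge\max(3,N)$. The common sublevel set is assumed bounded, and no convexity is required. We determine the worst-case number of iterates that are not $\varepsilon$-Pareto-stationary, up to a power of $\log(1/\varepsilon)$ and constants depending on $N,n,r$ and on bounds for the data. For $n\ge2$, it is $\varepsilon^{-1-(N-1)/r}$ if the gradients are unscaled or are scaled by comparable factors. It drops to $\varepsilon^{-1-(N-2)/(r-1)}$ if the scaling keeps the weights of the minimum-norm element away from zero. Such a scaling always exists, and no scaling gives a smaller exponent. Both bounds improve on the known order $\varepsilon^{-2}$.

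**Résumé.** Nous étudions MGDA, avec la règle de pas de Désidéri, pour $n$ critères de classe $C^r$ sur $\mathbb R^N$ ($N\ge2$, $r\ge\max(3,N)$) dont l'ensemble de sous-niveau commun est borné. À des constantes et à des facteurs logarithmiques près, le nombre d'itérés non $\varepsilon$-Pareto-stationnaires vaut, dans le pire cas, $\varepsilon^{-1-(N-1)/r}$ sans normalisation ($n\ge2$), et $\varepsilon^{-1-(N-2)/(r-1)}$ avec une normalisation équilibrée. Aucune normalisation ne donne un exposant plus petit.

## Version française abrégée

Le défaut de Pareto-stationnarité est mesuré par la fonction $\sigma$ définie en (1). Des facteurs d'échelle sont dits *comparables* si leurs rapports restent bornés, et *équilibrés* si les poids de l'élément de norme minimale restent minorés par une constante strictement positive. Un choix équilibré existe toujours (Lemme 1.2).

**Théorème 0.1.** *Sous l'hypothèse* (H)*, le nombre d'itérés tels que $\sigma>\varepsilon$ est au plus $C\varepsilon^{-p}\log^C(2/\varepsilon)$, avec $p=1+(N-1)/r$ pour des facteurs comparables et $p=1+(N-2)/(r-1)$ pour des facteurs équilibrés. Le premier exposant est optimal pour les facteurs comparables dès que $n\ge2$ ; le second l'est parmi tous les choix de facteurs.*

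Pour la majoration, on montre que les itérés d'où partent des pas courts se concentrent près d'hypersurfaces de niveau du critère qui limite le pas. Pour la première minoration, on contraint l'algorithme à parcourir une longue courbe sur chacune des sphères d'une famille concentrique.

## 1. Introduction: balanced scalings

Let $J_1,\dots,J_n$ be criteria on $\mathbb R^N$ that are to be decreased simultaneously. The continuous function

$$\sigma(Y)=\min\Big\{\Big\|\sum_i\alpha_i\nabla J_i(Y)\Big\| \;:\; \alpha_i\ge0,\ \sum_i\alpha_i=1\Big\}\tag{1}$$

vanishes exactly at the Pareto-stationary points. The MGDA of Désidéri [3] stops at such a point. At any other iterate $Y=Y^k$ it proceeds as follows.

(i) Scaling factors $S_i>0$ are chosen, possibly depending on $k$. With $u_i=\nabla J_i(Y)/S_i$, let $\omega=\sum_i\alpha_iu_i$ be the convex combination of least norm.

(ii) The next iterate is $Y-h\omega$, where $[0,h]$ is the largest interval on which every function $h'\mapsto J_i(Y-h'\omega)$ is nonincreasing.

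For $S_i=1$ the direction is that of Fliege and Svaiter [5], and for $n=1$ the step is Curry's [2]. Theorem 2.3 of [3] asserts that, for smooth criteria tending to infinity at infinity, a subsequence of the iterates converges to a Pareto-stationary point. Remark 3 of [3] leaves open how the $S_i$ should be chosen. We address both points through the quantity

$$\mathcal K(\varepsilon)=\#\{k:\ \sigma(Y^k)>\varepsilon\}.$$

For unscaled Lipschitz gradients, the known bound is of order $\varepsilon^{-2}$ [6]; see also the recent account [15]. Bounds of this kind can be refined to $o(\varepsilon^{-2})$ on a fixed problem [7]. The exponent 2 is optimal when the dimension is unrestricted [10], and [16] treats lower bounds for one criterion in fixed dimension. We work in fixed dimension and use higher derivatives in the analysis, though not in the algorithm.

**(H)** *The integers $N,r$ satisfy $N\ge2$ and $r\ge\max(3,N)$, and $J_i\in C^r(\mathbb R^N)$. The set $\{Y: J_i(Y)\le J_i(Y^0)\ \forall i\}$ lies in $Q=[-D,D]^N$, with $D\ge1$. On $Q$, the $J_i$ and their partial derivatives of order at most $r$ are bounded by $\Lambda$.*

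Suitable $D$ and $\Lambda$ exist for all $C^r$ criteria tending to infinity at infinity. No relation between $n$ and $N$ is needed.

**Definition 1.1.** Let $\kappa\ge1$. The scaling is *$\kappa$-comparable* if $\max_iS_i\le\kappa\min_iS_i$ at every iteration. It is *$\kappa$-balanced* if, at every iteration, the weights of $\omega$ can be chosen so that $\alpha_i\ge1/\kappa$ for all $i$; we then use such weights.

At an iterate with $\sigma(Y)>0$, define the unit direction, the slopes and the multipliers by

$$d=-\frac{\omega}{\|\omega\|},\qquad m_i=-(\nabla J_i(Y),d),\qquad \lambda_i=\frac{\alpha_i}{S_i\|\omega\|}.$$

It follows from the definitions that

$$\sum_i\lambda_i\nabla J_i(Y)=-d,\qquad \sum_i\lambda_im_i=1,\qquad \sum_i\lambda_i\le\frac1{\sigma(Y)}.\tag{2}$$

**Lemma 1.2.** (i) *For a $\kappa$-comparable or $\kappa$-balanced scaling, $m_i\ge\sigma(Y)/\kappa$ for all $i$. In the balanced case, moreover, $\lambda_im_i\ge1/\kappa$.*

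(ii) *If $\sigma(Y)>0$, there are factors $S_i$ for which $\omega=\frac1n\sum_iu_i$. For $n=2$, one may take $S_i=\|\nabla J_i(Y)\|$.*

**Proof.** An element $\omega$ of the convex hull has least norm if and only if $(u_i,\omega)\ge\|\omega\|^2$ for all $i$. Hence $m_i\ge S_i\|\omega\|$. Since $\|\omega\|\ge\sigma(Y)/\max_lS_l$, the comparable case follows. In the balanced case, $\lambda_im_i\ge\alpha_i\ge1/\kappa$, and (2) gives the bound on $m_i$.

For (ii), put $v(\beta)=\sum_i\beta_i\nabla J_i(Y)$. As $\|v(\beta)\|\ge\sigma(Y)\sum_i\beta_i$, the strictly convex function

$$\tfrac12\|v(\beta)\|^2-\tfrac1n\sum_i\log\beta_i\tag{3}$$

has a minimizer in $(0,\infty)^n$. At this minimizer, set $S_i=1/(n\beta_i)$. Then $v=\frac1n\sum_iu_i$, and the optimality conditions read $(u_i,v)=1$. Thus $\|v\|=1$ and $v=\omega$. Finally, the point of least norm between two unit vectors is their midpoint. □

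The direction given by (3) is the Nash bargaining direction of Navon et al. [9].

Our results involve the exponents

$$p_1=1+\frac{N-1}{r},\qquad p_2=1+\frac{N-2}{r-1},$$

which satisfy $p_2<p_1<2$ under (H). Section 2 bounds $\mathcal K(\varepsilon)$, up to logarithms, by $\varepsilon^{-p_1}$ for comparable scalings and by $\varepsilon^{-p_2}$ for balanced ones. Section 3 shows that $p_1$ is sharp for comparable scalings when $n\ge2$, and that no scaling improves on $p_2$.

The use of Taylor polynomials on small cubes comes from Yomdin's quantitative Sard theorem [13,14]. The additional idea here is that the criterion which ends a step confines the iterates near its own level hypersurfaces, to a degree that depends on the scaling.

## 2. Main results

In this section (H) holds, the scaling is $\kappa$-comparable or $\kappa$-balanced, and $0<\varepsilon\le1/2$. The letters $C,c$ denote positive constants depending only on $N,n,r,D,\Lambda,\kappa$. We write $A\lesssim B$ for $A\le CB\log^C(2/\varepsilon)$. A *$w$-cube* is a closed axis-parallel cube of side $w\le1$ contained in $Q$.

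We use two known facts.

* **(F1)** [8, §1] Given a semialgebraic family of subsets of a Euclidean space, there is $M\ge1$ such that each member is a union of at most $M$ pieces with the following property. Any two points of a piece are joined, within that member, by an arc of length at most $M$ times their distance.
* **(F2)** [14, Ch. 5] If a cube of $\mathbb R^N$ is divided into $m^N$ equal cubes, the zero set of a nonzero polynomial meets $O(m^{N-1})$ of them. The constant depends only on $N$ and the degree.

We begin with a single iteration.

**Lemma 2.1.** *Let $Y$ be an iterate with $\sigma(Y)>\varepsilon$, and let $t=h\|\omega\|$ be the length of its step.*

(i) *There are an index $i$, called blocking, a coordinate $l$ and a point $Z\in[Y,Y+td]$ such that*

$$\|\nabla J_i(Z)\|\le2\|\nabla J_i(Y)\|,\qquad \|\nabla\partial_lJ_i(Z)\|\ge\frac{m_i}{\sqrt N\,t}.$$

*In particular, $t\ge c\varepsilon$.*

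(ii) *Let $\rho=c_0\varepsilon^{1/(r-1)}$, where $c_0\le1$ is a sufficiently small constant. Then every criterion satisfies $J_i(Y)-J_i(Y+td)\ge c\,m_i\min(t,\rho)$.*

**Proof.** The step stays in $Q$, so $t$ is finite. The functions $\phi_i(t')=-(\nabla J_i(Y+t'd),d)$ are nonnegative on $[0,t]$, and $\phi_i(0)=m_i\ge\varepsilon/\kappa$.

By maximality of $t$, some $\phi_i$ vanishes at $t$. The operator norm of $\nabla^2J_i$ therefore reaches at least $m_i/t$ on the segment. Let $Z$ be the first point where it does. Then $\|\nabla J_i(Z)-\nabla J_i(Y)\|\le m_i\le\|\nabla J_i(Y)\|$, and some row of $\nabla^2J_i(Z)$ has norm at least $m_i/(\sqrt Nt)$. This proves (i).

For (ii), let $i$ be arbitrary and $\bar t=\min(t,\rho)$. The Taylor polynomial $P$ of $\phi_i$ at $0$, of degree $r-2$, satisfies $|\phi_i-P|\le Cc_0^{r-1}\varepsilon$ on $[0,\bar t]$. Equivalence of norms on polynomials of bounded degree gives $\int_0^{\bar t}|P|\ge c\bar t\,|P(0)|$. Hence

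$$\int_0^{\bar t}\phi_i=\int_0^{\bar t}|\phi_i|\ge\bar t\,(cm_i-Cc_0^{r-1}\varepsilon),$$

which proves (ii) for small $c_0$. □

We keep this value of $\rho$. Given $\eta\in(0,1]$, the *type* of an iterate with $\sigma>\varepsilon$ is the vector $b$ of integer powers of $1+\eta$ defined by

$$b_i\le1+\lambda_i<(1+\eta)b_i .$$

By (2), $1\le b_i\le2/\varepsilon$. For fixed $\eta$, the number of types is therefore $\lesssim1$.

**Lemma 2.2.** *There is $\eta=\eta(N,n,r)$ with the following property. For $\rho\le w\le1$, the iterates of a given type $b$ in a given $w$-cube can be divided into at most $C$ groups, within each of which*

$$\sum_ib_i\,|J_i(Y)-J_i(Y')|\le Cw^r/\varepsilon.\tag{4}$$

**Proof.** Let $P_i$ be the Taylor polynomial of $J_i$ of degree $r-1$ at the center of the cube. On the cube, $|J_i-P_i|\le Cw^r$ and $\|\nabla J_i-\nabla P_i\|\le Cw^{r-1}$. By (2), $\|\sum_i(1+\lambda_i)\nabla J_i\|\le C$ at each iterate. Since $w^{r-1}/\varepsilon\ge c$, the iterates in question belong to

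$$V=\Big\{Y\text{ in the cube}:\ \Big\|\sum_i\theta_ib_i\nabla P_i(Y)\Big\|\le E\ \text{ for some }\theta\in[1,1+\eta]^n\Big\},\qquad E=Cw^{r-1}/\varepsilon .$$

Consider the image of $V$ under

$$Y\mapsto(x,y)=\big(EY/\eta,\ b_1P_1(Y),\dots,b_nP_n(Y)\big).$$

These images form a single semialgebraic family, whose parameters are the cube, $b$, $E$, $\eta$ and the coefficients of the $P_i$. Let $M=M(N,n,r)$ be given by (F1), and choose $\eta=1/(2M\sqrt{n+1})$. We group the iterates according to the pieces of (F1).

Along an arc in the image, parametrized by length, almost every point admits $\theta\in[1,1+\eta]^n$ with $|\sum_i\theta_i\dot y_i|\le\eta\|\dot x\|$. Therefore

$$\Big|\sum_i\dot y_i\Big|\le\eta\Big(\|\dot x\|+\sum_i|\dot y_i|\Big)\le\eta\sqrt{n+1}.$$

Write $\Delta$ for the difference between two iterates of one group. Integration gives $|\sum_i\Delta y_i|\le\frac12(\|\Delta x\|+\sum_i|\Delta y_i|)$. Replacing $P_i$ by $J_i$, we obtain

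$$\Big|\sum_ib_i\Delta J_i\Big|\le\tfrac12\sum_ib_i|\Delta J_i|+Cw^r/\varepsilon .$$

All the $\Delta J_i$ have the same sign, because every criterion decreases along the iteration. This gives (4). □

For $X\subset Q$, let $\operatorname{cov}(X,w)$ be the least number of $w$-cubes covering $X$, and put

$$\operatorname{ar}(X,w)=w^{N-1}\operatorname{cov}(X,w).$$

This is the area of $X$ seen at scale $w$. Subdividing cubes shows that

$$\operatorname{ar}(X,w)\le\frac Cw,\qquad \operatorname{ar}(X,w)\le C\,\frac{w'}{w}\operatorname{ar}(X,w')\quad\text{if } w'\ge cw.\tag{5}$$

The next lemma gives a condition under which the factor $w'/w$ can be replaced by a power of a logarithm.

**Lemma 2.3.** *Let $2\le q\le r$, and let $f\in C^q(Q)$ have its derivatives of order $q$ bounded by $\Lambda$. Let $X\subset Q$, $A\ge1$ and $0<w_-\le w_+\le1$. Assume that:*

(a) *$\|\nabla f\|\ge Aw_+^{q-1}$ on $X$;*

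(b) *for each $w$-cube $Q'$ with $w_-\le w\le w_+$, the set $f(X\cap Q')$ is covered by $C$ intervals of length $Aw^q$.*

*Then $\operatorname{ar}(X,w_-)\le C\log^C(2/w_-)\operatorname{ar}(X,w_+)$.*

**Proof.** Put $g=Aw_+^{q-1}$, and let $c_1\le1/2$ be a small constant. We first show that

$$\operatorname{ar}(X,w')\le C\operatorname{ar}(X,w)\qquad\text{if } w_-\le w\le c_1w_+\ \text{ and }\ w^2/w_+\le w'\le w.\tag{6}$$

On a $w$-cube $Q'$, let $P$ be the Taylor polynomial of $f$ of degree $q-1$. For small $c_1$ we have $\|\nabla f-\nabla P\|\le g/2$. Thus $X\cap Q'$ is covered by $C$ sets of the form

$$V=\{Y\in Q':\ \|\nabla P(Y)\|\ge g/2,\ P(Y)\in I\},$$

where $I$ is a closed interval of length $CAw^q$.

At each point of $V$, some partial derivative satisfies $|\partial_lP|\ge g/(2\sqrt N)$. On a line parallel to the $l$-th axis, $P$ has at most $q$ intervals of monotonicity. Fubini's theorem then gives

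$$\operatorname{vol}V\le Cw^{N-1}Aw^q/g\le Cw^{N-1}w'.$$

Divide $Q'$ into $\lceil w/w'\rceil^N$ equal cubes. By the volume bound, at most $C(w/w')^{N-1}$ of them are contained in $V$. Any other one that meets $V$ meets the zero set of a nonzero polynomial defining $V$, so (F2) gives the same bound for these. This proves (6).

If $w_-\ge c_1w_+$, the lemma follows from (5). Otherwise, pass from $w_+$ to $c_1w_+$ by (5), and then apply (6) repeatedly with $w'=\max(w_-,w^2/w_+)$. The ratio $w/w_+$ is squared each time until $w_-$ is reached. This takes at most $C+\log_2\log(2/w_-)$ applications, each costing a constant factor. □

For comparable scalings, condition (b) will come from a discrete form of the Hardy–Littlewood maximal inequality.

**Lemma 2.4.** *Let $\Lambda\ge a_1\ge\dots\ge a_K\ge-\Lambda$. There is a set of at least $K/2$ indices on which $|a_j-a_{j'}|\le16\Lambda|j-j'|/K$.*

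**Proof.** Call an integer interval $[j,j']$, $j<j'$, steep if it violates this inequality. Take a minimal family of steep intervals covering the union of all of them. No index belongs to three members of this family. Hence $\sum(a_j-a_{j'})\le4\Lambda$ over the family, and so $\sum(j'-j)\le K/4$. The union therefore contains at most $K/2$ indices, and its complement has the required property. □

**Theorem 2.5.** *Assume* (H)*, and let $0<\varepsilon\le1/2$. With $C=C(N,n,r,D,\Lambda,\kappa)$, the MGDA satisfies:*

(i) *$\mathcal K(\varepsilon)\le C\varepsilon^{-1-(N-1)/r}\log^C(2/\varepsilon)$ for every $\kappa$-comparable scaling;*

(ii) *$\mathcal K(\varepsilon)\le C\varepsilon^{-1-(N-2)/(r-1)}\log^C(2/\varepsilon)$ for every $\kappa$-balanced scaling.*

**Proof.** By Lemma 2.1, each iterate with $\sigma>\varepsilon$ lowers $J_1$ by at least $c\varepsilon^2$. Hence $\mathcal K(\varepsilon)\le C\varepsilon^{-2}$.

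*Step 1: classes of iterates.* Sort these iterates by their type $b$, and according to whether their step is *long* (of length $>\rho$) or *short*. For a long class, put $t=\rho$.

Sort the short steps further by the indices $i,l$ of Lemma 2.1(i), and by powers of two $t,m,\gamma$ such that

$$\text{step length}\in[t,2t),\qquad m_i\in[m,2m),\qquad \|\nabla J_i(Y)\|\in[\gamma,2\gamma).$$

Since $t,m,\gamma\in[c\varepsilon,C]$, the number of classes is $\lesssim1$. It suffices to bound the size $K$ of one class, whose elements we list chronologically as $Y_1,\dots,Y_K$.

By Lemma 2.1(ii) and (2), each step of the class lowers $b_1J_1+\dots+b_nJ_n$ by at least $ct$. So if $Y_j,Y_{j'}$ belong to the same group of a $w$-cube, with $w\ge\rho$, then (4) gives

$$|j-j'|\le\frac{Cw^r}{\varepsilon t}.\tag{7}$$

In particular, a $\rho$-cube contains at most $C\rho/t$ elements of the class. For a long class, this gives $K\le C\rho^{-N}\le C\varepsilon^{-p_2}$, because $r\ge3$. From now on the class is short, and $i$ is its blocking index.

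*Step 2: values of the blocking criterion.* We find a set $X$ containing at least half of the class, and a number $A\ge1$, such that $f=J_i$ satisfies condition (b) of Lemma 2.3 with $q=r$, for all $w\in[\rho,1]$.

For a balanced scaling, let $X$ be the whole class. Lemma 1.2 gives $b_im\ge c$. By (4), $J_i$ varies by at most $Cmw^r/\varepsilon$ on each group.

For a comparable scaling, let $X$ be given by Lemma 2.4 with $a_j=J_i(Y_j)$. By (7) and $t\ge c\varepsilon$, the criterion $J_i$ varies by at most $Cw^r/(\varepsilon^2K)$ on the part of $X$ in each group.

We may thus take

$$A=\frac{Cm}{\varepsilon}\ \ \text{(balanced)},\qquad A=\frac{C}{\varepsilon^2K}\ \ \text{(comparable)}.\tag{8}$$

In both cases $A\ge1$ if $C$ is large enough.

*Step 3: covering $X$.* Let $\mu=m/(2\sqrt Nt)$, so that $c\rho^{r-2}\le\mu\le C$. Introduce the scales

$$w_2=\min\big(1,\mu^{1/(r-2)}\big),\qquad w_1=\min\big(w_2,\gamma^{1/(r-1)}\big),\qquad w_0=w_1A^{-1/(r-1)}.$$

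Note that $w_1\ge c\rho$. Let $X'$ be the set of points $Z$ that Lemma 2.1(i) associates with the elements of $X$. We claim that $\operatorname{ar}(X',w_1)\lesssim1/w_2$.

If $w_1=w_2$, this is (5). Otherwise $\gamma=w_1^{r-1}$, and on $X'$ the function $f=\partial_lJ_i$ satisfies

$$|f|\le4w_1^{r-1},\qquad \|\nabla f\|\ge\mu\ge w_2^{r-2}.$$

Lemma 2.3 then applies with $q=r-1$, $w_-=w_1$, $w_+=w_2$ and with $1$ in place of $A$. Together with (5), it proves the claim.

Each point of $X$ is within distance $\rho\le Cw_1$ of $X'$. Hence also $\operatorname{ar}(X,w_1)\lesssim1/w_2$, and we deduce that

$$\operatorname{ar}(X,\rho)\lesssim A^{1/(r-1)}/w_2.\tag{9}$$

Indeed, if $w_0\le\rho$, this follows from (5). If $w_0>\rho$, pass from $w_1$ to $w_0$ by (5), and from $w_0$ to $\rho$ by Lemma 2.3 with $f=J_i$ and $q=r$. Condition (a) holds because $Aw_0^{r-1}\le\gamma$, and condition (b) holds by Step 2.

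*Step 4: conclusion.* As $r\ge3$ and $\mu\le C$, we have $w_2\ge c\mu$, hence $tw_2\ge cm$. Step 1 and (9) give

$$K\le C\,\frac\rho t\operatorname{cov}(X,\rho)\lesssim\frac{\rho^{2-N}A^{1/(r-1)}}{m}.$$

Now insert (8) and use $m\ge c\varepsilon$. In the balanced case, $K\lesssim\rho^{2-N}/\varepsilon\le C\varepsilon^{-p_2}$. In the comparable case,

$$K\lesssim\varepsilon^{-p_2}(\varepsilon^2K)^{-1/(r-1)}.$$

This means $K^r\lesssim\varepsilon^{-(r+N-1)}$, that is, $K\lesssim\varepsilon^{-p_1}$. □

In particular, along an infinite run $\sigma(Y^k)\to0$, and every accumulation point is Pareto-stationary. Moreover $\min_{j\le k}\sigma(Y^j)\le Ck^{-1/p}\log^Ck$ for $k\ge2$, with $p=p_1$ or $p_2$ respectively.

## 3. Sharpness of the exponents

The examples are built around a curve of Peano type with gaps, following the idea of Whitney's example [12]. Whitney extension was used to build slow examples for gradient descent in [4].

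Put $\nu=N-1<r$. In this section $\rho=3^{-j}$, with $j$ large, and $\asymp$ denotes equality up to positive factors bounded above and below independently of $j$.

**Lemma 3.1.** *Let $\nu\ge2$. The ball of radius $C/\rho$ about the origin of $\mathbb R^\nu$ contains a simple closed $C^\infty$ curve $\Gamma$ of length $\ell\asymp\rho^{-\nu}$ whose arc-length parametrization satisfies*

$$|s-s'|\le C\big(1+\|\Gamma(s)-\Gamma(s')\|\big)^r\qquad\text{for } |s-s'|\le\ell/2.\tag{10}$$

*The curve has a tubular neighborhood of radius $4a$, with $a>0$ independent of $j$, and coordinates $\xi=\Gamma(s)+y$, $y\perp\Gamma'(s)$. On it, $\frac12\le\|\nabla s\|\le2$, and the derivatives of $s$ and $y$ of orders $1,\dots,r$ are bounded independently of $j$.*

**Proof.** We construct simple lattice paths $\mathcal P_j$ of length $L_j$ in $[0,R_j]^\nu$, joining $0$ to the opposite corner. Start with $R_0=1$ and $L_0=\nu$. Put

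$$g_j=\lceil3^{j\nu/r}\rceil\le R_j,\qquad R_{j+1}=3R_j+2g_j.$$

List the cubes $(R_j+g_j)e+[0,R_j]^\nu$, $e\in\{0,1,2\}^\nu$, in serpentine order. Thus $e_1$ varies fastest, and $e_l$ runs upward exactly when $\sum_{l'>l}e_{l'}$ is even. In the cube $e$, place a copy of $\mathcal P_j$, reflected in the coordinate $l$ exactly when $\sum_{l'\ne l}e_{l'}$ is odd.

When $e_l$ changes, the preceding coordinates of $e$ are even, so the path exits on the face turned toward the next cube. In that cube the reflection in the coordinate $l$ is unchanged and all the others are switched. The exit and the next entrance are therefore joined by an axis-parallel segment of length $g_j$. Adding these segments gives $\mathcal P_{j+1}$, with $L_{j+1}=3^\nu L_j+(3^\nu-1)g_j$. Since $r>\nu$, we have $R_j\asymp3^j$ and $L_j\asymp3^{j\nu}$.

Choose $C_*\ge\nu$ with $L_{j+1}\le C_*g_j^r$ for all $j$. We show by induction that the length of the path between two vertices $v,v'$ is at most $C_*\|v-v'\|_1^r$. The small cubes and the connecting segments are faces of a rectangular grid with spacings at least $g_j$. There are three cases.

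* If $v,v'$ lie in the same piece, the bound is the induction hypothesis, or is trivial for a segment.
* If they lie in consecutive pieces with common vertex $o$, then $\|v-v'\|_1=\|v-o\|_1+\|o-v'\|_1$, and we use the superadditivity of $x\mapsto x^r$.
* Otherwise the two pieces are disjoint, so $\|v-v'\|_1\ge g_j$, and the choice of $C_*$ applies.

Close $\mathcal P_j$ by a simple path made of a bounded number of edges of the grid $R_j\mathbb Z^\nu$, meeting $[0,R_j]^\nu$ only at its endpoints. This is possible since $\nu\ge2$. As the total length is at most $CR_j^r$, the same three cases give the bound for the cyclic distance.

Finally, round each corner by a fixed smooth arc within distance $1/4$ of the vertex. This gives (10). The resulting curves have only finitely many local shapes up to isometry, which gives the uniform tubular neighborhood and the bounds on derivatives. The bounds on $\nabla s=\Gamma'/(1-(y,\Gamma''))$ hold for small $a$. □

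For $\nu=1$, we take for $\Gamma$ the circle $\mathbb R/\ell\mathbb Z$ itself, with $\ell=2\pi/\rho$, $\xi=s$ and $y=0$.

We shall use the following stability property. Suppose that $\|y\|\le a$ and that $\xi$ is moved to

$$\xi^+=\xi+\delta\,(\tau\nabla s-y)+O(\delta^2),\qquad \tfrac12\le\tau\le2.\tag{11}$$

Since $\nabla\|y\|^2=2y\perp\nabla s$, Taylor's formula gives $\|y^+\|^2\le(1-2\delta)\|y\|^2+C\delta^2$ and $s^+-s=\delta\tau\|\nabla s\|^2+O(\delta^2)$. Hence, for sufficiently small $\delta>0$,

$$\|y^+\|\le a,\qquad s^+-s\asymp\delta.\tag{12}$$

**Lemma 3.2.** *Let $G$ be $C^\infty$ on the open $c$-neighborhood of a compact subset $T$ of a Euclidean space. Suppose that, on this neighborhood, its derivatives of orders $1,\dots,r$ are bounded by $C$, and*

$$|G|\le C\rho^{-r},\qquad |G(\xi)-G(\xi')|\le C(1+\|\xi-\xi'\|)^r.$$

*Then $\rho^rG(\cdot/\rho)$ coincides near $\rho T$ with a $C^\infty$ function on the whole space whose derivatives of orders $0,\dots,r$ are bounded independently of $\rho$ and $T$.*

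**Proof.** Let $F$ be the closed $c/2$-neighborhood of $T$. For $\xi,\xi'\in F$ and $|\alpha|\le r-1$,

$$\Big|\partial^\alpha G(\xi)-\sum_{|\beta|\le r-1-|\alpha|}\partial^{\alpha+\beta}G(\xi')\frac{(\xi-\xi')^\beta}{\beta!}\Big|\le C\|\xi-\xi'\|^{r-|\alpha|}.$$

For $\|\xi-\xi'\|<c/2$ this is Taylor's formula. Otherwise it follows by bounding $G(\xi)-G(\xi')$ and each derivative term separately.

These inequalities are unchanged by the rescaling, and the rescaled function has bounded derivatives of orders $0,\dots,r-1$. Whitney's extension theorem [11, Ch. VI, Theorem 4] states that such data extend to a function $f_0$ whose $C^{r-1,1}$ norm is bounded in terms of these constants, independently of the closed set.

Let $\psi$ be a smooth cutoff equal to 1 near $\rho T$ and supported in the interior of $\rho F$. Let $f_1$ be a mollification of $f_0$. As the mollification radius tends to zero, $f_1\to f_0$ in $C^r$ on the support of $\psi$. For a small enough radius, $f_1+\psi(f_0-f_1)$ is the required function. □

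We can add to this extension a constant and a fixed smooth nonnegative function that vanishes on a large ball and tends to infinity. The result is at least 1, has uniformly bounded sublevel sets, and has the same gradient near $\rho T$ in the examples below. We do this without further mention.

**Theorem 3.3.** *Let $N\ge2$ and $r\ge\max(3,N)$. There are $D,\Lambda$, depending only on $N,r$, such that the following holds for each $\kappa\ge1$, some $c>0$ and all sufficiently small $\varepsilon$. In each case below, there exist positive $C^\infty$ criteria tending to infinity at infinity, and a point $Y^0$, which depend on $\varepsilon$, satisfy* (H)*, and give $\sigma(Y^k)>\varepsilon$ for all $k\le c\varepsilon^{-p}$:*

(i) *$n\ge2$, $p=p_1$, and the scaling is any $\kappa$-comparable one;*

(ii) *$n\ge1$, $p=p_2$, and the scaling is arbitrary.*

**Proof.** Put $\hat\varepsilon=\rho^{r-1}$. It suffices to obtain $\sigma\ge c\hat\varepsilon$ during the first $c\hat\varepsilon^{-p}$ iterations, since $j$ can then be chosen according to $\varepsilon$. All terms $o(1)$ refer to $j\to\infty$.

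*(i) The criteria.* Take $J_2=\dots=J_n=1+\frac12\|Y\|^2$. Write $Y=z\,\Pi(\rho\xi)$, where $z=\|Y\|$. Here $\Pi$ is the inverse stereographic projection onto the unit sphere if $\nu\ge2$, and $\Pi(x)=(\cos x,\sin x)$ if $\nu=1$. In both cases $\Pi$ is conformal. For $\frac12<z<3$ and bounded $\rho\xi$, the change of variables between $(\xi,z/\rho)$ and $Y/\rho$ is uniformly bi-Lipschitz, with bounded derivatives of orders $1,\dots,r$ in both directions.

Set

$$W=\ell^{1/r},\qquad w=\rho W,\qquad \varphi=W/\ell .$$

The iterates will run around $\Gamma$ repeatedly while $z$ decreases by about $w$ per turn, so that their mean inclination is of order $\varphi$. Since $r\ge3$ and $r>\nu$,

$$w\to0,\qquad W\varphi\to0,\qquad \hat\varepsilon/\varphi\to0,\qquad\text{and}\quad \varphi/\rho\to0\ \text{ if }\nu\ge2.\tag{13}$$

Put $\theta=s/\ell$ and $\zeta=\theta+(z-2)/w$. We work in the region

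$$\|y\|<2a,\qquad \tfrac12<z<3,\qquad |\zeta|<\tfrac15,$$

where the last condition selects a unique real lift of $s$. Fix two smooth functions:

* a 1-periodic function $\chi$ with values in $[0,1]$, equal to 0 within distance $1/80$ of $\mathbb Z$ and to 1 at distance at least $1/40$ from $\mathbb Z$;
* a function $B$ vanishing on $(-\infty,0]$, with $0\le B'\le1$ and $B'=1$ on $[1/20,\infty)$.

With a large constant $M$ to be chosen, define

$$G=-s+\tfrac12\|y\|^2+MW\varphi\,\chi(\theta)B(\zeta).$$

We check the hypotheses of Lemma 3.2 in the variable $Y/\rho$. For large $j$ we have $MW\varphi\le1$, so the derivatives of $G$ of orders $1,\dots,r$ are bounded independently of $M$. Also $\rho^r|G|\le C\rho^r\ell/w=Cw^{r-1}$.

For two points with $|s-s'|\le\ell/2$, the bound on the difference of $G$ follows from (10). If $|s-s'|>\ell/2$, then $|z-z'|/\rho\ge W|s-s'|/(5\ell)$. As $W^r=\ell$, this gives $|s-s'|\le C(|z-z'|/\rho)^r$.

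Lemma 3.2 thus provides a criterion $J_1$ equal to $\rho^rG$, up to a constant, near

$$\mathcal T=\{\|y\|\le a,\ 1\le z\le2,\ |\zeta|\le1/6\}.$$

Take for $Y^0$ the point with $s=0$, $y=0$, $z=2$.

*One iteration from $Y\in\mathcal T$.* In what follows, the constants are independent of $M$ once $j$ is large. At fixed $z$, we have $\nabla_\xi G=-\tau\nabla s+y$ with $\tau=1+o(1)$. Hence the component of $g=\nabla J_1(Y)$ tangent to the sphere has norm $\asymp\hat\varepsilon$. Its radial component is $\hat\varepsilon M\varphi\,\chi B'\ge0$.

Up to a positive factor, $\omega$ is the point of least norm of the segment $[g,\kappa'Y]$, where $\kappa'=S_1/\max_{i\ge2}S_i\in[1/\kappa,\kappa]$. This point is $(1-\alpha)g+\alpha\kappa'Y$, with

$$\alpha=\max\Big(0,\frac{\|g\|^2-\kappa'(g,Y)}{\|\kappa'Y-g\|^2}\Big)\le C\hat\varepsilon^2 .$$

Its norm is $\asymp\hat\varepsilon$, and the case $\kappa'=1$ shows that $\sigma(Y)\asymp\hat\varepsilon$. The inclination $\iota=-(d,Y)/z$ satisfies

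$$cM\varphi\,\chi B'\le\iota\le C(M\varphi\,\chi B'+\hat\varepsilon).\tag{14}$$

Along $d$, the criterion $J_2$ stops decreasing at distance $z\iota$. The step length therefore satisfies $0<t\le z\iota$. From $z^2-(z^+)^2=t(2z\iota-t)$ we get $z-z^+\asymp\iota t$. By conformality,

$$\xi^+=\xi+\delta(\tau\nabla s-y)+O(\rho\delta^2),\qquad \delta\asymp t/\rho.$$

If $\nu\ge2$, then $\delta=o(1)$ by (13) and (14), so (12) holds. If $\nu=1$, then (12) holds because $y=0$ and $\rho\delta=o(1)$. In both cases the increments of $\theta$ and $\zeta$ satisfy

$$\Delta\theta\asymp\frac{t}{\rho\ell}=o(1),\qquad \Delta\zeta=(1-\vartheta)\Delta\theta\quad\text{with }\vartheta\asymp\iota/\varphi.\tag{15}$$

In particular, $\Delta\zeta\le\Delta\theta$ and $|\Delta\zeta|=o(1)$.

*The iterates remain in $\mathcal T$.* If $\zeta\le0$, then $\iota\le C\hat\varepsilon=o(\varphi)$, so $\Delta\zeta\ge0$. Thus $\zeta\ge-o(1)$ throughout.

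By (14) and (15), we can fix $M$ so large that $\Delta\zeta\le-\Delta\theta$ whenever $\zeta\ge1/20$ and $\chi(\theta)=1$. Consider consecutive steps all starting from $\zeta\ge1/20$, and let $I$ be the interval they sweep in $\theta$. Those starting where $\chi<1$ lie in the $(1/40+o(1))$-neighborhood $E$ of $\mathbb Z$. The total increase of $\zeta$ is therefore at most

$$|I\cap E|-|I\setminus E|\le1/20+o(1).$$

It follows that $\zeta\le1/10+o(1)$. Moreover $z=2+w(\zeta-\theta)$ is decreasing. By induction, the iterates stay in $\mathcal T$ as long as $\theta\le1/(2w)$.

*Counting.* Before $\theta$ can exceed $1/(2w)$, it must cross at least $c/w$ intervals of length $1/40$ on which $\chi=0$. Every step has $\Delta\theta=o(1)$, and a step starting in such an interval has $\Delta\theta\le C\hat\varepsilon/(\rho\ell)$. The number of iterations required is thus at least

$$c\,\frac{\rho\ell}{w\hat\varepsilon}=c\,\frac{\ell^{1-1/r}}{\hat\varepsilon}\asymp\hat\varepsilon^{-1-\nu/r}=\hat\varepsilon^{-p_1}.$$

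*(ii) The criteria.* We take all criteria equal to one function $J$, so that the scaling has no effect on the iterates. We then use the zigzag of exact line search, well known for quadratics [1].

Apply Lemma 3.2 to $G=-s+\frac12\|y\|^2$ on $T=\{0\le s\le\ell/3,\ \|y\|\le2a\}\subset\mathbb R^\nu$. For $\nu=1$, $T$ is regarded as an interval of $\mathbb R$. Call the extension $f$, and let

$$J(x,v)=f(x)+\tfrac12v^2,\qquad (x,v)\in\mathbb R^\nu\times\mathbb R.$$

Put $\lambda=\rho^{r-2}$. On $\rho T$ we have $\|\nabla f\|\asymp\hat\varepsilon$, $\|\nabla^2f\|\le C\lambda$ and $\hat\varepsilon\|\nabla^3f\|\le C\lambda^2$.

Write $F_k=\nabla f(x_k)$ and $a_k=\log(|v_k|/\|F_k\|)$. Start from $x_0=\rho\Gamma(1)$ and $v_0=\|F_0\|$, so that $a_0=0$.

*One iteration.* Suppose that $|a_k|\le1/2$, and that $x_k/\rho$ satisfies $\|y\|\le a$ and $1\le s\le\ell/4$. The function $h\mapsto J(x_k-hF_k,(1-h)v_k)$ is strictly convex on $[0,5]$. Its derivative is negative at 0 and positive at 5. The step $h_k$ is thus the unique zero of this derivative in $(0,5)$. Property (12) applies with $\delta=h_k\lambda$, and

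$$(F_{k+1},F_k)=(h_k-1)v_k^2=-v_kv_{k+1}.$$

If $\psi_k$ is the angle between $F_k$ and $F_{k+1}$, this gives

$$h_k=1+e^{-2a_k}+O(\lambda),\qquad a_k+a_{k+1}=\log\cos\psi_k.\tag{16}$$

Let $q_k=O(\lambda)$ be the norm of the component of $\nabla^2f(x_k)F_k/\|F_k\|$ orthogonal to $F_k$. Taylor's formula gives $\tan\psi_k=h_kq_k+O(\lambda^2)$ and $q_{k+1}=q_k+O(\lambda^2)$. Hence

$$\log\cos\psi_k=-\tfrac12h_k^2q_k^2+O(\lambda^3).$$

*Persistence of the zigzag.* If $|a_k|\le1/4$, then $a_{k+1}=-a_k+O(\lambda^2)$, so (16) also applies at the next step. Subtracting the two relations, we find

$$a_{k+2}=a_k-\tfrac12q_k^2\big[(1+e^{2a_k})^2-(1+e^{-2a_k})^2\big]+O(\lambda^3).$$

The bracket has the sign of $a_k$ and is $O(|a_k|)$. Therefore $|a_{k+2}|\le|a_k|+C\lambda^3$.

During $c\ell/\lambda$ iterations, $s$ increases by at most $Cc\ell$, and $|a_k|$ is at most $Cc\lambda^2\ell$ for even $k$. Now $\lambda^2\ell\asymp\rho^{(r-3)+(r-N)}\le1$. For small $c$, all the assumptions above therefore persist by induction. Thus $\sigma\ge\|F_k\|\ge c\hat\varepsilon$ during $c\ell/\lambda\asymp\hat\varepsilon^{-p_2}$ iterations. □

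**Remark 1.** Under (H), Theorems 2.5 and 3.3 answer the normalization question of [3, Remark 3] as far as the worst-case exponent is concerned. Balanced scalings are optimal, and for $n\ge2$ they gain

$$p_1-p_2=\frac{r-N+1}{r(r-1)}$$

over unscaled gradients. For two $C^3$ criteria in the plane, the exponent is $4/3$ without normalization and $1$ with unit gradients.

**Remark 2.** Among the choices proposed in [3], $S_i=J_i(Y)$ is comparable for positive criteria, and $S_i=\|\nabla J_i(Y)\|$ is balanced for $n=2$. For $n\ge3$ the latter need not be balanced, and (3) can be used instead. Theorem 2.5 does not cover, in general, unit gradients with $n\ge3$ or the two Newton-type choices of [3].

**Remark 3.** For $C^\infty$ criteria with a bounded common sublevel set, $r$ can be taken arbitrarily large. Comparable and balanced scalings then both give $\mathcal K(\varepsilon)=O(\varepsilon^{-1-\delta})$ for every $\delta>0$.

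**Remark 4.** Our bounds count iterations and do not include the cost of the line search. Their constants depend on the dimension, and we claim no improvement on $\varepsilon^{-2}$ when $r<N$. We do not know whether the logarithmic factors are necessary.
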